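# Efficient Estimation for Arbitrarily Distributed Data with Heterogeneous Missing Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $N$ partly missing records stored non-randomly on $K$ machines, Liu, Wu, Yang, and Liu (2026) match the global inverse probability weighted estimator in three rounds. They require a pilot sample much larger than $N^{1/2}$ and a missing mechanism common to all machines. We propose two three-round methods that let every machine have its own propensity parameter. The allocation may depend arbitrarily on the full data, and local designs may be singular. If the propensity parameters differ by at most $\tau$ and the score has $q\ge2$ moments, the error is of order $N^{-1/2}+\tau(K/N)^{1-1/q}$. This rate is attained without knowing $\tau$ or $q$, and no estimator improves it in the worst case. The pilot threshold falls to $N^{1/7}$, or to $N^{1/3}$ if no Hessians are sent. Under a common mechanism, the asymptotic covariance never exceeds the semiparametric bound for the pooled data, and it can equal the covariance for data with nothing missing.

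**Keywords:** Distributed algorithm; Heterogeneous missingness; Minimax rate; Non-random allocation; Pilot sample.

## 1. Introduction

Large datasets are often kept on many machines, and the cost of estimation is then dominated by communication. One-shot methods combine local estimates once (Zhang, Wainwright, and Duchi 2012). Multi-round methods refine an initial value using aggregated derivatives (Jordan, Lee, and Yang 2019). Both usually treat each machine as a random sample from the population. When storage depends on the data, a pilot sample drawn across machines can replace the representative machine (Wang et al. 2021; Pan et al. 2022).

Missing values add a second source of bias. Shi et al. (2021) correct it by inverse probability weighting (IPW) under random allocation. Liu et al. (2026) treat non-random allocation. Their estimators, CPOU1 and CPOU2, have the limit law of the global IPW estimator when the pilot size satisfies $n_0/\sqrt N\to\infty$. They assume a common missing mechanism and leave heterogeneous mechanisms open.

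Site-specific propensity models have been studied for a fixed number of sites by Xiong et al. (2023) and Vazquez et al. (2026). Yang (2018) allows many clusters with cluster-specific intercepts. For panel data, Bonhomme, Jochmans, and Weidner (2026) remove the bias caused by unit-specific parameters to any fixed order, given sufficiently accurate preliminary estimates. Beyhum et al. (2026) obtain exponentially small bias under regularity conditions. These results do not cover arbitrary allocation, under which a machine's propensity parameter need not even be identified.

We improve the main result of Liu et al. (2026) in three ways, with the same number of rounds.

1. **Heterogeneous mechanisms.** We attain the rate $N^{-1/2}+\tau(K/N)^{1-1/q}$ with no condition on the conditioning or rank of the local designs, and prove a matching lower bound. For bounded scores, $\tau K=o(\sqrt N)$ is the exact boundary for centered normal limits.
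2. **Smaller covariance.** A record's location carries information about its missing part. Our estimators use this information without knowing the allocation rule.
3. **Smaller pilot.** The threshold $N^{1/2}$ becomes $N^{1/7}$ with Hessians and $N^{1/3}$ without them.

Several ingredients are known. Augmented weighting is due to Robins, Rotnitzky, and Zhao (1994). Multilinear bias corrections appear in Robins et al. (2008) and, with independent subsamples, in Koltchinskii and Li (2023). We also use barycentric spanners (Awerbuch and Kleinberg 2008) and bootstrap bias correction (Efron and Tibshirani 1993). The third improvement comes from iterating the surrogate losses of Jordan, Lee, and Yang (2019) and Duan et al. (2020). The new step is an ordering of the records that keeps the total bias of the weights on a machine bounded, whatever its design.

Section 2 gives the model, Section 3 the methods, and Section 4 the theory. Section 5 concludes. All proofs are in the Supplementary Material below.

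## 2. Problem Setup

Let $X_i=(Z_i,T_i)$, $i\le N$, be i.i.d., where $Z=(Z^o,Z^m)$, only $Z^m$ can be missing, and $T$ is auxiliary. The always observed vector is $W=(1,Z^o,T)\in\mathbb R^d$. The target $\theta^*\in\Theta\subset\mathbb R^p$ minimizes $F(\theta)=\mathbb E\ell(Z;\theta)$. The dimensions are fixed.

The records are partitioned into nonempty sets $\mathcal S_1,\dots,\mathcal S_K$ of sizes $n_k$, and $k(i)$ is the machine holding record $i$. Machine $k$ has an unknown parameter $\gamma_k\in\Gamma\subset\mathbb R^d$. The partition and the $\gamma_k$ may depend in any way on $N$, on $X_1,\dots,X_N$, and on further randomness. Let $\mathcal F$ be generated by the $X_i$, the partition, and the $\gamma_k$.

Let $\delta_i=1$ if $Z_i^m$ is observed, and $\delta_i=0$ otherwise. Given $\mathcal F$, these indicators are independent, with
$$\pi_i:=\mathbb P(\delta_i=1\mid\mathcal F)=\sigma(\gamma_{k(i)}^\top W_i)$$
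for a known link $\sigma$. Heterogeneity is measured by a number $\tau=\tau_N$ such that
$$\max_{k,k'}|\gamma_k-\gamma_{k'}|\le\tau .$$
A common mechanism corresponds to $\tau=0$. When $\tau>0$, the pooled data without machine labels need not be missing at random.

Propensity parameters are fitted with the convex loss
$$g_i(\gamma)=\int_0^{\gamma^\top W_i}\sigma(t)\,dt-\delta_i\gamma^\top W_i .$$
For the logistic link, this is the negative log-likelihood up to a constant. Ties in all constructions are broken by fixed rules.

## 3. Proposed Methods

### 3.1. Local Weights

Each machine computes weights in three steps, without communication.

First, it orders its records. A *spanner* of a set of records is a subset whose vectors $W_j$ form a basis of maximal volume for the span of the set. Let $W_j^\dagger$ be the dual basis in that span. By Cramer's rule, every record $i$ of the set satisfies
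$$W_i=\sum_j a_{ij}W_j,\qquad a_{ij}=W_i^\top W_j^\dagger\in[-1,1].\tag{1}$$
The first *layer* is a spanner of $\mathcal S_k$, the second is a spanner of the remaining records, and so on. Thus each layer has at most $d$ records and represents all later records as in (1).

Consecutive layers are collected into *groups* $G_0,G_1,\dots$, where $G_\kappa$ has $7\cdot2^\kappa$ layers and the last group may be incomplete. For $G=G_\kappa$ with $\kappa\ge1$, put $m=2^{\kappa-1}$ and cut the preceding group into seven batches of $m$ consecutive layers. Number these backward, so that $R_1$ is the latest and $R_7$ the earliest. For $G_0$, put $m=1$. In all cases $|G|\le14dm$.

Second, the machine estimates $1/\pi_i$ for $i\in G$ from the preceding group. Let $\tilde\gamma$ minimize $\sum_{j\in R_7}g_j$ over $\Gamma$, and write $\tilde t_j=\tilde\gamma^\top W_j$ and $\tilde\pi_j=\sigma(\tilde t_j)$. For $l\le6$, define
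$$\xi_l=\frac1m\sum_{j\in R_l}W_j^\dagger\frac{\delta_j-\tilde\pi_j}{\sigma'(\tilde t_j)},\qquad
\mu_l(z)=\frac1m\sum_{j\in R_l}W_j^\dagger\frac{\sigma(\tilde t_j+W_j^\top z)-\tilde\pi_j}{\sigma'(\tilde t_j)},$$
where $W_j^\dagger$ refers to the layer of $j$. Let $\Lambda_1=\{1\}$, $\Lambda_2=\{2,3\}$, and $\Lambda_3=\{4,5,6\}$. Starting from
$$\varphi_{i,0}(z)=1/\sigma(\tilde t_i+W_i^\top z)-1/\tilde\pi_i,$$
define, for $s=1,2,3$, an $s$-linear form and a function by
$$D_{i,s}=\nabla^s\varphi_{i,s-1}(0)/s!,\qquad
\varphi_{i,s}(z)=\varphi_{i,s-1}(z)-D_{i,s}[\mu_l(z):l\in\Lambda_s].\tag{2}$$
The estimate of $1/\pi_i$ is
$$u_i=1/\tilde\pi_i+D_{i,1}[\xi_1]+D_{i,2}[\xi_2,\xi_3]+D_{i,3}[\xi_4,\xi_5,\xi_6].$$
On $G_0$, take a fixed $\tilde\gamma\in\Gamma$, $u_i=1/\tilde\pi_i$, and $\varphi_{i,3}=\varphi_{i,0}$.

Third, the machine stratifies each group. Give each $i\in G$ its coordinates (1) in the first layer of $G$. Divide each coordinate range $[-1,1]$ into $J=\lceil|G|^{1/(d+2)}\rceil$ equal intervals. Records in the same box form a *cell*, and $\mathcal C_i$ is the cell of $i$. The local weight is
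$$\omega_i=\delta_i\Big\{u_i+\frac1{\tilde\pi_i|\mathcal C_i|}\sum_{j\in\mathcal C_i\setminus\{i\}}(1-\delta_ju_j)\Big\}.\tag{3}$$
Its remaining bias is described by the known function
$$B_i(\gamma,\tilde\gamma)=-\varphi_{i,3}(\gamma-\tilde\gamma)+\frac1{\tilde\pi_i|\mathcal C_i|}\sum_{j\in\mathcal C_i\setminus\{i\}}\sigma(\gamma^\top W_j)\,\varphi_{j,3}(\gamma-\tilde\gamma).$$
Here $\tilde\pi_i$ and the $\varphi_{j,3}$ are computed from the second argument of $B_i$.

### 3.2. The LPU1 and LPU2 Algorithms

The two Layered Pilot Update (LPU) methods differ in an order $\nu$. LPU1 has $\nu=2$ and sends Hessians. LPU2 has $\nu=1$ and does not. Round $t$ uses a fresh pilot $\mathcal P_t$, which includes each record independently with probability $n_0/N$.

**Algorithm 1.**

*Round 1: Pilot estimates.*

1. The machines compute (3) and send the observed data and weights for $\mathcal P_1$.
2. With $f_1(\theta)=n_0^{-1}\sum_{i\in\mathcal P_1}\omega_i\ell(Z_i;\theta)$, the center broadcasts
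$$\hat\gamma=\arg\min_\Gamma\sum_{i\in\mathcal P_1}g_i,\qquad \theta_1=\arg\min_\Theta f_1.$$
3. Independently for each group, the machine simulates the indicators of $R_7$ once with parameter $\hat\gamma$ and refits $\tilde\gamma$, obtaining $\tilde\gamma^\star$. On $G_0$, $\tilde\gamma^\star=\tilde\gamma$. The final weights are
$$\hat\omega_i=\omega_i-\delta_iB_i(\hat\gamma,\tilde\gamma^\star).$$

*Rounds $t=2,3$: Updates.* Put
$$f(\theta)=\frac1N\sum_{i=1}^N\hat\omega_i\ell(Z_i;\theta),\qquad f_t(\theta)=\frac1{n_0}\sum_{i\in\mathcal P_t}\hat\omega_i\ell(Z_i;\theta).$$

1. The machines send the weighted pilot $\mathcal P_t$ and their contributions to the first $\nu$ derivatives of $f$ at $\theta_{t-1}$.
2. The center forms $\tilde f_t$ by adding to $f_t$ the Taylor terms of orders $1,\dots,\nu$ of $f-f_t$ at $\theta_{t-1}$. It computes and broadcasts $\theta_t=\arg\min_\Theta\tilde f_t$.

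The output is $\hat\theta=\theta_3$.

Incomplete records have weight zero, so all these losses are computable. With balanced machines and records of length $O(p+d)$, the expected communication per machine is $O\{(n_0/K)(p+d)+p^\nu+d\}$.

## 4. Theoretical Results

Write $\psi=\nabla\ell(Z;\theta^*)$, $I=\nabla^2F(\theta^*)$, and $\Sigma=\mathbb E\psi\psi^\top$.

**Assumption 1 (Identification).** $\Theta$ is compact, $\ell(z;\cdot)$ is continuous, and $\mathbb E\sup_\Theta|\ell|<\infty$. The minimizer $\theta^*$ is unique and interior, and $I\succ0$.

**Assumption 2 (Loss).** $\ell(z;\cdot)$ is twice differentiable. Its Hessian is $L(z)$-Lipschitz on a closed ball $\mathcal B$ about $\theta^*$, and $L(Z)$ and $\nabla^2\ell(Z;\theta^*)$ are square integrable. Also $\psi\in L^q$ for some $q\in[2,\infty]$.

**Assumption 3 (Propensity).** $\Gamma$ is compact and convex, $W$ is bounded, and $\mathbb EWW^\top\succ0$. The link $\sigma:\mathbb R\to(0,1)$ is $C^4$, with $\sigma'>0$.

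Assumptions 1 and 2 with $q=2$ are the loss conditions of Liu et al. (2026), with the usual consistency and moment requirements made explicit. Assumption 3 covers logistic and probit models, but is more specific than their propensity assumption. None of these assumptions concerns an individual machine.

Define
$$\eta_i=\frac{\delta_i}{\pi_i}-1,\qquad \rho_i=\frac1{\pi_i}-1,\qquad r_i=\psi_i-\frac1{|\mathcal C_i|}\sum_{j\in\mathcal C_i}\psi_j,\qquad V_N=\frac1N\sum_i\rho_ir_ir_i^\top .$$

**Theorem 1.** *Let Assumptions 1–3 hold, with $K=o(N)$, $K\le n_0\le N$, and $n_0\to\infty$. For every sequence of allocations and mechanisms as in Section 2,*
$$\hat\theta-\theta^*=-I^{-1}\frac1N\sum_{i=1}^N(\psi_i+\eta_ir_i)+O_P\Big\{\tau\Big(\frac KN\Big)^{1-1/q}\Big\}+O_P\big(n_0^{-(1+\nu+\nu^2)/2}\big)+o_P(N^{-1/2}).\tag{4}$$
*If $q<\infty$, the first $O_P$ may be replaced by $o_P$.*

The condition $K\le n_0$ asks for one pilot record per machine on average. It also holds for CPOU, which samples from every machine.

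**Corollary 1.** *In the setting of Theorem 1, suppose that*

- *$n_0/N^{1/7}\to\infty$ for LPU1, or $n_0/N^{1/3}\to\infty$ for LPU2;*
- *$\tau(K/N)^{1-1/q}=O(N^{-1/2})$ if $q<\infty$, or $\tau K=o(\sqrt N)$ if $q=\infty$.*

*Then $\sqrt N(\hat\theta-\theta^*)$ differs by $o_P(1)$ from a centered vector with covariance $I^{-1}(\Sigma+\mathbb EV_N)I^{-1}$. If $V_N$ converges in probability to a constant matrix $V$, then*
$$\sqrt N(\hat\theta-\theta^*)\Rightarrow\mathcal N\{0,\,I^{-1}(\Sigma+V)I^{-1}\}.$$

The second condition is automatic when $\tau=0$ or $K$ is bounded. For comparison, Corollaries 1 and 2 of Liu et al. (2026) give the covariance $I^{-1}\mathbf AI^{-1}$. There $\mathbf A$ is the second moment matrix of $\delta\psi/\pi$ minus a fixed linear transformation of the propensity likelihood score.

**Theorem 2.** *Let Assumptions 1–3 hold and $K=o(N)$.*

*(a) Suppose $\gamma_k\equiv\gamma^*$, and put $V_0=\mathbb E\{\rho\operatorname{Var}(\psi\mid W)\}$. For every allocation sequence and every vector $v$,*
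$$\limsup_N v^\top(\Sigma+\mathbb EV_N)v\le v^\top(\Sigma+V_0)v\le v^\top\mathbf Av .$$
*For the logistic link, $\Sigma+V_0\ne\mathbf A$ unless $\mathbb E(\psi\mid W)/\pi$ is linear in $W$.*

*(b) Let $(X_i,U_i)$ be i.i.d., where the site label $U$ takes finitely many values. Suppose each machine holds records of one site, and $\gamma_{k(i)}=\gamma(U_i)$ for a fixed function $\gamma$. Suppose the allocation depends only on $(W_i,U_i)_{i\le N}$ and independent randomness. Then*
$$V_N\to_P\mathbb E\{\rho\operatorname{Var}(\psi\mid W,U)\}.$$

*(c) Suppose the records are sorted by a real index $S=S(X)$ and stored in consecutive blocks with $\max_kn_k=o(N)$. If $(W,S)$ determines $Z$, then $V_N\to_P0$.*

For i.i.d. data missing at random given $(W,U)$, with unrestricted full-data law, the semiparametric bound is
$$I^{-1}\big[\Sigma+\mathbb E\{\rho\operatorname{Var}(\psi\mid W,U)\}\big]I^{-1},$$
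whether or not the propensity is known (Robins, Rotnitzky, and Zhao 1994; Tsiatis 2006). Part (b) therefore gives efficiency. With constant $U$, it covers the allocation rules in Cases I and II of Liu et al. (2026).

Their Case III rule sorts by a linear index that involves the missing covariate, and so falls under (c). The covariance is then $I^{-1}\Sigma I^{-1}$, as if nothing were missing. This does not contradict the pooled bound $I^{-1}(\Sigma+V_0)I^{-1}$, because pooling discards the machine labels.

We finally show that the heterogeneity term in (4) is unavoidable, already for a mean. Take $\ell(y;\theta)=(y-\theta)^2/2$, $\Theta=[-3,3]$, and $W=(1,T)$, where $T$ is Bernoulli$(1/2)$ and independent of $Y$. Let $\Gamma$ be the unit ball. Let $\mathcal M_N$ consist of all such models from Section 2 with $\|Y\|_{L^q}\le2$, heterogeneity at most $\tau\le1$, and $n_k=N/K$.

**Theorem 3.** *Let $K=o(N)$ divide $N$, and let $\sigma$ satisfy Assumption 3. Allow estimators $\check\theta$ to use all observed data and machine labels.*

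*(a) Put $\varrho_N=N^{-1/2}+\tau(K/N)^{1-1/q}$. For some $c>0$ and all large $N$,*
$$\inf_{\check\theta}\sup_{\mathcal M_N}\mathbb P(|\check\theta-\theta^*|\ge c\varrho_N)\ge1/3 .$$
*If $K\le n_0\le N$ and $n_0\to\infty$, then $N^{-1}\sum_i\hat\omega_iY_i-\theta^*=O_P(\varrho_N)$ uniformly over $\mathcal M_N$. Hence $\varrho_N$ is the minimax rate.*

*(b) Let $q=\infty$ and $\liminf\tau K/\sqrt N>0$. For every estimator, there is a sequence of models in $\mathcal M_N$, with a fixed law of $(Y,T)$, along which $\sqrt N(\check\theta-\theta^*)$ does not converge to a centered normal law.*

## 5. Conclusion

Under arbitrary allocation, heterogeneous missingness costs $\tau(K/N)^{1-1/q}$ in the worst case, and three rounds attain this rate adaptively. Under a common mechanism, the same estimators improve both the covariance and the pilot requirement of CPOU.

The results have limits. They require a single-index propensity with bounded $W$, and they exclude reallocating records according to the realized $\delta_i$. A normal limit requires $V_N$ to converge, although the bound in Theorem 2(a) does not. We do not claim that the pilot exponent $1/7$ is optimal, and we have not studied finite-sample performance or growing dimensions.

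## Supplementary Material: Proofs

Constants $c,C>0$ never depend on $N$, $K$, the allocation, or the $\gamma_k$. We write $m_i,J_i$ for the values of $m,J$ in the group of $i$, and put
$$\alpha_i=J_i^{-2}+|\mathcal C_i|^{-1}.$$
Then $\alpha_i\le2$ and $1/m_i\le C\alpha_i$. Sections S.1 and S.2 are conditional on $\mathcal F$.

### S.1. Weights within a group

**Lemma 1.** *Fix a group $G$, and let the indicators on its machine be generated with any $\gamma\in\Gamma$. Put*
$$e_i=\pi_iu_i-1,\qquad \tilde e_i=\pi_i/\tilde\pi_i-1,\qquad \beta_i(\gamma)=\mathbb E_\gamma B_i(\gamma,\tilde\gamma).$$

*(a) There is a function $Q\le C$ of the indicators in the preceding group such that $\mathbb EQ^4\le Cm^{-2}$ and $|e_i|,|\tilde e_i|\le Q$ on $G$. Moreover, $|e_i-e_j|\le Q/J$ whenever $i,j$ share a cell.*

*(b) We have $\mathbb E\omega_i=1+\pi_i\beta_i(\gamma)$, $|B_i|\le C$, and $\mathbb EB_i^2\le Cm^{-4}$. The function $\beta_i$ is $Cm^{-3/2}$-Lipschitz on $\Gamma$.*

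*Proof.* On $G_0$, the identity in (b) follows directly from (3). The other claims hold there because $m=1$ and $J\le C$. For any other group, define the increasing seminorms
$$|z|_l=\max\{|W_j^\top z|:j\in G\cup R_1\cup\dots\cup R_l\},\qquad0\le l\le6 .$$
Put $\zeta=\gamma-\tilde\gamma$ and $\Delta=|\zeta|_6\le C$. We consider only $|z|\le\operatorname{diam}\Gamma+1$, so all arguments of $\sigma$ lie in a fixed compact interval.

*Step 1: the preliminary fit.* Optimality over the convex set $\Gamma$ gives $\sum_{R_7}(\tilde\pi_j-\delta_j)W_j^\top\zeta\ge0$. Hence
$$c\sum_{R_7}(W_j^\top\zeta)^2\le\sum_{R_7}(\pi_j-\tilde\pi_j)W_j^\top\zeta\le\sum_{R_7}(\pi_j-\delta_j)W_j^\top\zeta .\tag{5}$$
Let $\Pi$ project onto the column space of the design matrix of $R_7$. By (5),
$$\Big\{\sum_{R_7}(W_j^\top\zeta)^2\Big\}^{1/2}\le C|\Pi(\delta-\pi)|.$$
Since $\Pi$ has rank at most $d$, Hoeffding's inequality in an orthonormal basis bounds each moment of the right side by a constant. By (1), each of the $m$ layers of $R_7$ contains a $j$ with $|W_j^\top\zeta|\ge\Delta/d$. Therefore
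$$\mathbb E\Delta^s\le Cm^{-s/2},\qquad 1\le s\le8.\tag{6}$$

*Step 2: the batches.* Let $i\in G\cup R_1\cup\dots\cup R_{l-1}$. By (1), the at most $dm$ numbers $W_i^\top W_j^\dagger/m$, $j\in R_l$, are bounded by $1/m$, and $\sum_{j\in R_l}(W_i^\top W_j^\dagger/m)W_j=W_i$. Consequently $\mu_l(0)=0$ and
$$|\nabla\mu_l(0)z-z|_{l-1}=0,\qquad |\nabla^s\mu_l(z)[v_1,\dots,v_s]|_{l-1}\le C\prod_{a=1}^s|v_a|_l\quad(0\le s\le4).\tag{7}$$

Given $\tilde\gamma$, the $\xi_l$ are independent with means $\mu_l(\zeta)$. For $i$ as above, $W_i^\top\xi_l$ is a sum of at most $dm$ independent terms bounded by $C/m$, and its mean is at most $C\Delta$ in absolute value. Up to a factor $d$, the maximum defining $|\cdot|_{l-1}$ can be restricted to a spanner. Thus
$$|\xi_l|_{l-1}\le C,\qquad\mathbb E|\xi_l|_{l-1}^4\le Cm^{-2}.\tag{8}$$

*Step 3: the recursion.* Call a function *$l$-bounded* if its derivatives of orders $0\le s\le4$, applied to $v_1,\dots,v_s$, are bounded by $C\prod_a|v_a|_l$. The function $\varphi_{i,0}$ is $0$-bounded and vanishes at zero.

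Suppose that $\varphi_{i,s-1}$ is $l_0$-bounded, where $l_0=\min\Lambda_s-1$, and that its derivatives of order below $s$ vanish at zero. Then $D_{i,s}$ is bounded with respect to $|\cdot|_{l_0}$, and $|\cdot|_{l_0}\le|\cdot|_{l-1}$ for every $l\in\Lambda_s$. By (7) and the product rule, $\varphi_{i,s}$ is $(\max\Lambda_s)$-bounded. The first part of (7) gives
$$D_{i,s}[\mu_l(z):l\in\Lambda_s]=D_{i,s}[z,\dots,z]+O(|z|^{s+1}).$$
So the derivatives of $\varphi_{i,s}$ through order $s$ vanish at zero.

Apply this for $s=1,2,3$. Taylor's theorem and $|v|_6\le C|v|$ then yield
$$|\varphi_{i,3}(\zeta)|\le C\Delta^4,\qquad|\nabla\varphi_{i,3}(\zeta)|\le C\Delta^3.\tag{9}$$

*Step 4: part (a).* If $i,j$ share a cell, then
$$|(W_i-W_j)^\top z|\le(2d/J)|z|_0\quad\text{for all }z.\tag{10}$$
Hence the derivatives of $\varphi_{i,0}-\varphi_{j,0}$ through order three satisfy the $0$-bound with constant $C/J$. The recursion (2) is linear in its starting function, and the forms involve only these derivatives. So $D_{i,s}-D_{j,s}$ satisfies the bound for $D_{i,s}$ with constant $C/J$. Also $|\pi_i-\pi_j|\le C/J$. Since
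$$\tilde e_i=-\pi_i\varphi_{i,0}(\zeta),\qquad e_i=\tilde e_i+\pi_i\sum_{s=1}^3D_{i,s}[\xi_l:l\in\Lambda_s],$$
part (a) follows from (6) and (8), with $Q=C(\Delta+\sum_l|\xi_l|_{l-1})$.

*Step 5: part (b).* Independence of the batches and (2) give
$$\mathbb E(u_i\mid\tilde\gamma)=1/\pi_i-\varphi_{i,3}(\zeta).$$
The indicators in $G$ are independent of each other and of the preceding group. Hence (3) gives $\mathbb E(\omega_i\mid\tilde\gamma)=1+\pi_iB_i$. By (9), $|B_i|\le C\Delta^4$ and $|\nabla_\gamma B_i|\le C\Delta^3$, and the moment bound follows from (6).

Let $\dot l_\gamma$ be the likelihood score of the indicators in $R_7$, so that $\mathbb E_\gamma|\dot l_\gamma|^2\le Cm$. Differentiating the finite sum that defines $\beta_i$ gives
$$|\nabla\beta_i(\gamma)|=|\mathbb E_\gamma(\nabla_\gamma B_i+B_i\dot l_\gamma)|\le C(m^{-3/2}+m^{-2}m^{1/2}).$$
This holds throughout the convex set $\Gamma$, which proves the Lipschitz bound. ∎

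In particular, $\omega_i$ and $\hat\omega_i$ are uniformly bounded. Using $\delta_ju_j-1=\eta_j+(1+\eta_j)e_j$ in (3), we also obtain
$$\mathbb E(\omega_i-\delta_i/\pi_i)^2+\mathbb E(\hat\omega_i-\delta_i/\pi_i)^2\le C\alpha_i.\tag{11}$$

### S.2. Weighted sums

**Lemma 2.** *Let $y_i$ be $\mathcal F$-measurable scalars, with cell means $\bar y_i$, and put $r_i(y)=y_i-\bar y_i$. Then*
$$\sum_i(\hat\omega_i-1)y_i=\sum_i\eta_ir_i(y)+E_1+E_2,$$
*where*
$$\mathbb EE_1^2\le C\sum_i\alpha_iy_i^2,\qquad|E_2|\le C\max_k|\hat\gamma-\gamma_k|\sum_im_i^{-3/2}|y_i|.$$

*Proof.* Define
$$\Xi_G=\sum_{i\in G}\big[\{\omega_i-\delta_i\beta_i(\gamma_{k(i)})-1\}y_i-\eta_ir_i(y)\big].$$
The decomposition holds with
$$E_1=\sum_G\Xi_G-\sum_i\delta_iy_i\{B_i(\hat\gamma,\tilde\gamma^\star)-\beta_i(\hat\gamma)\},\qquad
E_2=\sum_i\delta_iy_i\{\beta_i(\gamma_{k(i)})-\beta_i(\hat\gamma)\}.$$
Lemma 1(b) bounds $E_2$ and shows that $\mathbb E\Xi_G=0$.

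Given the data and $\hat\gamma$, the group contributions to the second sum in $E_1$ are independent and centered. Their second moments are at most
$$Cm^{-4}|G|\sum_Gy_i^2\le C\sum_G\alpha_iy_i^2.$$
The same bound applies to the square of $\sum_G\delta_i\beta_iy_i$.

To treat the rest of $\Xi_G$, set
$$\chi_i=\frac1{|\mathcal C_i|}\sum_{j\in\mathcal C_i\setminus\{i\}}\frac{\delta_jy_j}{\tilde\pi_j}-\bar y_i
=\frac1{|\mathcal C_i|}\Big[-y_i+\sum_{j\in\mathcal C_i\setminus\{i\}}\{\tilde e_j+\eta_j(1+\tilde e_j)\}y_j\Big].$$
Exchanging the order of summation in (3) gives
$$\sum_G(\omega_i-1)y_i=\sum_G(\delta_iu_i-1)\{r_i(y)-\chi_i\}.$$
After subtracting $\sum_G\eta_ir_i(y)$, four terms remain:
$$\sum_Ge_ir_i(y)+\sum_G\eta_ie_ir_i(y)-\sum_G\eta_i\chi_i-\sum_G(1+\eta_i)e_i\chi_i .$$

Put $H=\sum_Gy_i^2$ and $H'=\sum_Gy_i^2/|\mathcal C_i|$, and condition on the preceding group. The $\eta_i$, $i\in G$, are independent, centered, and bounded. So $\sum_G\chi_i^2$ has conditional mean at most $C(Q^2H+H')$. The conditional second moments of the four terms are bounded as follows.

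1. The first is at most $Q^2|G|H/J^2$, because $r_i(y)$ sums to zero in each cell and $e_i$ varies there by at most $Q/J$.
2. The second is at most $CQ^2H$, by independence.
3. The third is at most $C(Q^2H+H')$, because it is a linear form plus a quadratic form without diagonal in the $\eta_i$.
4. The fourth is at most $CQ^2|G|(Q^2H+H')$, by the Cauchy–Schwarz inequality.

Lemma 1(a) and $|G|\le14dm$ now give
$$\mathbb E\Xi_G^2\le C(H/J^2+H/m+H')\le C\sum_G\alpha_iy_i^2 .$$
Two variables $\Xi_G$ are independent unless their groups are adjacent on one machine. Hence $\mathbb E(\sum_G\Xi_G)^2\le3\sum_G\mathbb E\Xi_G^2$. ∎

### S.3. Proofs of Theorem 1 and Corollary 1

**Lemma 3.** *Let $K=o(N)$, and put $\Upsilon_N=N^{-1}\sum_im_i^{-3/2}|\psi_i|$.*

*(a) If the variables $h_i$ share a fixed integrable law, then $\mathbb E N^{-1}\sum_i\alpha_i^{1/2}|h_i|\to0$.*

*(b) We have $\Upsilon_N\le C(K/N)^{1-1/q}(N^{-1}\sum_i|\psi_i|^q)^{1/q}$, with the maximum norm if $q=\infty$. For finite $q$, $\Upsilon_N=o_P\{(K/N)^{1-1/q}\}$.*

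*(c) If $n_0\to\infty$, then $\max_k|\hat\gamma-\gamma_k|=O_P(\tau+n_0^{-1/2})$.*

*Proof.* (a) A group has at most $J^d$ cells, so $\sum_G\alpha_i\le C|G|^{d/(d+2)}$. A nonempty $G_\kappa$ satisfies $|G_\kappa|\le7d2^\kappa$ and $2^\kappa\le n_k$. Summing a geometric series and using concavity,
$$\frac1N\sum_i\alpha_i\le\frac CN\sum_kn_k^{d/(d+2)}\le C(K/N)^{2/(d+2)}\to0 .$$
This proves (a) for bounded $h_i$. Truncation gives the general case.

(b) On each machine, $\sum_im_i^{-3/2}\le C\sum_\kappa2^{-\kappa/2}\le C$. Hölder's inequality gives the first claim. For the second, the terms with $|\psi_i|\le M$ contribute at most $CMK/N$. Apply the first claim to the other terms and let $M\to\infty$.

(c) Put $\zeta=\gamma_1-\hat\gamma$. The argument for (5) gives
$$c\sum_{\mathcal P_1}(W_i^\top\zeta)^2\le\zeta^\top\sum_{\mathcal P_1}\{\sigma(\gamma_1^\top W_i)-\pi_i\}W_i+\zeta^\top\sum_{\mathcal P_1}(\pi_i-\delta_i)W_i .$$
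The two sums on the right are $O_P(n_0\tau)$ and $O_P(\sqrt{n_0})$. Also $n_0^{-1}\sum_{\mathcal P_1}W_iW_i^\top\to_P\mathbb EWW^\top\succ0$. The claim follows because $|\gamma_k-\gamma_1|\le\tau$. ∎

*Proof of Theorem 1.*

*Step 1: uniform convergence.* Each of $f,f_1,f_2,f_3$ converges in probability to $F$ uniformly on $\Theta$, and its first two derivatives converge uniformly on $\mathcal B$.

To see this, note that each pilot is independent of the weights attached to it. By (11) and Lemma 3(a), applied to an integrable envelope, we may replace all weights by $\delta_i/\pi_i$. The resulting averages have nonnegative weights. They satisfy the law of large numbers for bounded functions, by Chebyshev's inequality given $\mathcal F$, and for integrable functions by truncation. A continuous, compactly indexed class with an integrable envelope has finite $L^1$ bracketing numbers (van der Vaart 1998, Example 19.8). This gives uniformity.

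Shrink $\mathcal B$ so that $\mathcal B\subset\Theta$ and $F$ is strongly convex on it. Any random function with the convergence just described has a consistent minimizer. With probability tending to one, this minimizer is a stationary point, and its distance from any $\theta\in\mathcal B$ is at most $C$ times the gradient norm at $\theta$. By induction on $t$, the same holds for $\tilde f_t$, because its added Taylor coefficients are $o_P(1)$.

*Step 2: the minimizer $\bar\theta$ of $f$.* Lemma 3(b) with $q=2$ and the condition $K\le n_0$ give
$$n_0^{-1/2}\Upsilon_N=o_P(N^{-1/2}).\tag{12}$$
Applying Lemmas 2 and 3 to each coordinate of $\psi$,
$$\nabla f(\theta^*)=\frac1N\sum_i(\psi_i+\eta_ir_i)+O_P(\tau\Upsilon_N)+o_P(N^{-1/2}).\tag{13}$$
The leading term is $O_P(N^{-1/2})$, since $\mathbb E\psi=0$ and $\sum|r_i|^2\le\sum|\psi_i|^2$. Step 1 gives
$$\bar\theta-\theta^*=-\{I^{-1}+o_P(1)\}\nabla f(\theta^*).\tag{14}$$

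*Step 3: the three rounds.* Put $\varepsilon_t=|\theta_t-\bar\theta|$. Given the data, $\nabla f_1(\theta^*)$ has mean $N^{-1}\sum\omega_i\psi_i$ and variance $O_P(n_0^{-1})$. By Lemma 1(b), this mean differs from $\nabla f(\theta^*)$ by $O_P(\Upsilon_N)$. We may take $\tau\le\operatorname{diam}\Gamma$, so Step 1, (13), and (14) give
$$\varepsilon_1=O_P(n_0^{-1/2}+\Upsilon_N).$$

For $t=2,3$, the identity $\nabla f(\bar\theta)=0$ yields
$$\nabla\tilde f_t(\bar\theta)=\frac1N\sum_i\Big\{\frac N{n_0}1(i\in\mathcal P_t)-1\Big\}\hat\omega_i\,\mathrm{Rem}_i .$$
Here $\mathrm{Rem}_i$ is the remainder at $\bar\theta$ of the Taylor expansion of $\nabla\ell(Z_i;\cdot)$ of order $\nu-1$ about $\theta_{t-1}$. When both points lie in $\mathcal B$,
$$|\mathrm{Rem}_i|\le\Big\{L(Z_i)+\sup_{\mathcal B}\|\nabla^2\ell(Z_i;\cdot)\|\Big\}\varepsilon_{t-1}^\nu,$$
and the factor in braces is square integrable.

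The fresh pilot is independent of the weights and of these remainders. A conditional variance bound and Step 1 therefore give
$$\varepsilon_t=O_P(n_0^{-1/2}\varepsilon_{t-1}^\nu).$$
Applying this twice and using (12),
$$\varepsilon_3=O_P\big(n_0^{-(1+\nu+\nu^2)/2}\big)+o_P(N^{-1/2}).$$
Together with (13), (14), and Lemma 3(b), this proves the theorem. ∎

*Proof of Corollary 1.* All remainders in (4) are $o_P(N^{-1/2})$. The sum $N^{-1/2}\sum\psi_i$ is $\mathcal F$-measurable and converges to $\mathcal N(0,\Sigma)$. Given $\mathcal F$, the vectors $N^{-1/2}\eta_ir_i$ are independent and centered, with total covariance $V_N$. This proves the covariance formula.

These vectors are bounded by $CN^{-1/2}\max_i|\psi_i|=o_P(1)$. If $V_N\to_PV$, Lindeberg's theorem shows that the conditional characteristic function of their sum converges in probability to that of $\mathcal N(0,V)$. The two sums thus have independent normal limits. ∎

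### S.4. Proof of Theorem 2

Write $\|y\|_\rho^2=N^{-1}\sum\rho_iy_i^2$. Let the $y_i$ share a fixed square-integrable law. Let $h_1,\dots,h_K$ be possibly random functions with a common fixed Lipschitz constant. We claim that
$$\|r(y)\|_\rho\le\big\|\big(y_i-h_{k(i)}(W_i)\big)_i\big\|_\rho+o_{L^2}(1).\tag{15}$$

Let $\bar\rho_i$ be the minimum of $\rho$ over $\mathcal C_i$. By (10), both $\rho_i$ and $h_{k(i)}(W_i)$ vary by at most $C\alpha_i^{1/2}$ within a cell. Hence
$$\|r(y)\|_\rho^2\le\|r(y)\|_{\bar\rho}^2+\frac CN\sum_i\alpha_i^{1/2}y_i^2 .$$
Centering within cells is an orthogonal projection for $\|\cdot\|_{\bar\rho}$. Therefore
$$\|r(y)\|_{\bar\rho}\le\|y-h\|_\rho+C\Big(\frac1N\sum_i\alpha_i\Big)^{1/2}.$$
Lemma 3(a) now proves (15).

(a) Apply (15) to $y=v^\top\psi$, with one fixed Lipschitz function $h$ on all machines. Then
$$\limsup_N v^\top\mathbb EV_Nv\le\mathbb E[\rho\{y-h(W)\}^2].$$
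Bounded Lipschitz functions are dense in $L^2$, so the infimum over $h$ is $v^\top V_0v$.

The propensity likelihood score is $\eta\,\sigma'(\gamma^{*\top}W)W/(1-\pi)$. Thus $\mathbf A$ is the second moment matrix of $\psi+\eta\{\psi-h_0(W)\}$ for some function $h_0$, and
$$\mathbf A=\Sigma+V_0+\mathbb E\big[\rho\{\mathbb E(\psi\mid W)-h_0(W)\}^{\otimes2}\big].$$
For the logistic link, $h_0(W)/\pi$ is linear in $W$.

(b) Write $\psi_i=\mathbb E(\psi_i\mid W_i,U_i)+\epsilon_i$. Apply (15) with a Lipschitz approximation of the regression function for each value of $U$. This shows that the within-cell residuals of the first summand have mean square $o_P(1)$.

Given all $(W_i,U_i)$ and the allocation, the $\epsilon_i$ are independent and centered. Their cell means therefore satisfy
$$\mathbb E\sum_i|\bar\epsilon_i|^2=\mathbb E\sum_i|\epsilon_i|^2/|\mathcal C_i|=o(N),$$
by Lemma 3(a). Hence $V_N=N^{-1}\sum\rho_i\epsilon_i\epsilon_i^\top+o_P(1)$, and the law of large numbers applies.

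(c) Approximate $v^\top\psi$ in $L^2$ by a bounded Lipschitz function $\Psi(W,S)$. In (15), take $h_k=\Psi(\cdot,s_k)$, where $s_k$ is the smallest value of $S$ on machine $k$. It suffices to show that
$$N^{-1}\sum_i\min(1,|S_i-s_{k(i)}|)\to_P0.$$
Machines whose values of $S$ all lie in $[-M,M]$ have ranges of total length at most $2M$. They contribute at most $2M\max_kn_k/N$. The other machines contribute at most $N^{-1}\sum_i1(|S_i|>M)+2\max_kn_k/N$. Let $N\to\infty$ and then $M\to\infty$. ∎

### S.5. Proof of Theorem 3

(a) For the upper bound, apply Lemma 2 to $y_i=Y_i$. Use $\alpha_i\le2$, the Hölder bound in Lemma 3(b), and Lemma 3(c). The last is uniform over $\mathcal M_N$ because the law of $W$ is fixed. The error is uniformly
$$O_P\{N^{-1/2}+(\tau+n_0^{-1/2})(K/N)^{1-1/q}\}=O_P(\varrho_N).$$

For the lower bound, we use the two-point inequality. If two observed-data laws are within total variation $1/4$, then under one of them any estimator misses its target by half the gap between the targets with probability at least $3/8$.

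Take Bernoulli means $1/2$ and $1/2+cN^{-1/2}$, with a fixed allocation and $\gamma_k=0$. This gives the term $N^{-1/2}$, which settles the case $K<8$. Now let $K'=\lfloor K/8\rfloor\ge1$ and $\epsilon=K'/(8N)$. We construct two models, indexed by a sign.

*Data.* Put $v_1=(1\pm a)/2$ and $v_0=1-v_1$, where $0\le a\le c_0\tau$. Mark each record with probability $\epsilon$, independently of the other records and of $T$. An unmarked record has $Y\sim\mathrm{Bernoulli}(t)$. A marked record has a bit $b$ with $\mathbb P(b=1)=v_1$, and $Y=\epsilon^{-1/q}b$. The records are i.i.d., $\|Y\|_{L^q}\le2$, and the two means differ by $a\epsilon^{1-1/q}$.

*Mechanisms.* Let $p_0=\sigma(0)$. For each $x\in\{0,1\}$, reserve $2K'$ machines. Split them uniformly at random, independently of the data, into halves of types $(x,0)$ and $(x,1)$. A machine of type $(x,b)$ has propensity $p_0/(2v_b)$ at $T=x$ and $p_0$ at $T=1-x$. The other machines have $\gamma_k=0$. Since $\sigma'(0)>0$, we have $|\gamma_k|\le Ca\le\tau/2$ when $c_0$ is small.

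*Allocation.* Let $\mathcal E$ be the event that there are at most $K'$ marks and at least $N/4$ unmarked records for each value of $T$. By Markov's and Chebyshev's inequalities, $\mathbb P(\mathcal E^c)\le1/8+o(1)$, and $\mathbb P(\mathcal E^c)\to0$ if $K\to\infty$.

On $\mathcal E$, place the marked records on distinct, uniformly chosen machines of their own types $(T,b)$. Fill the machines reserved for $x$ with unmarked records having $T=1-x$, and then fill the other machines. Use a rule depending only on $T$, the marks, and the placements already made. This is possible because $2K'N/K\le N/4$. Off $\mathcal E$, use a fixed allocation.

*Observed laws.* Work on $\mathcal E$. Because the splits are uniform, the placement of the marked records with $T=x$ is a uniform injection into the $2K'$ reserved machines, whatever their bits. So, given $T$ and the marks, the allocation is independent of all the $Y_i$ and has the same law under both signs.

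Given also the allocation, the pairs $(\delta_i,\delta_iY_i)$ are independent. An unmarked record is observed with probability $p_0$. A marked record is observed with bit $b$ with probability $v_b\cdot p_0/(2v_b)=p_0/2$. Neither law depends on the sign.

The observed laws are therefore within total variation $\mathbb P(\mathcal E^c)\le1/4$ for large $N$. Taking $a=c_0\tau$ proves (a).

(b) Now $K\to\infty$, and we can choose $a\le c_0\tau$ so that the gap is $a\epsilon=2x_0/\sqrt N$ for a constant $x_0>0$. For $\theta\in[1/4,3/4]$ and each sign, choose $t$ so that $\mathbb EY=\theta$. Call the resulting model $\mathbb P_{\theta,\pm}$. In it $Y\sim\mathrm{Bernoulli}(\theta)$ for every $N$.

The models $\mathbb P_{\theta,-}$ and $\mathbb P_{\theta+a\epsilon,+}$ use the same $t$. Their observed laws are thus within total variation $o(1)$, uniformly in $\theta$. Define
$$A_N^-(\theta)=\mathbb P_{\theta,-}\{\sqrt N(\check\theta-\theta)\le x_0\},\qquad A_N^+(\theta)=\mathbb P_{\theta,+}\{\sqrt N(\check\theta-\theta)>-x_0\}.$$
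The events in $A_N^-(\theta)$ and $A_N^+(\theta+a\epsilon)$ are complementary, so these probabilities sum to $1+o(1)$. Since $a\epsilon\to0$,
$$\int_{1/3}^{2/3}(A_N^-+A_N^+)\,d\theta\to\frac13 .$$
If every sequence $\mathbb P_{\theta,\pm}$ gave a centered normal limit, possibly degenerate, then $A_N^-(\theta)$ and $A_N^+(\theta)$ would each have a limit greater than $1/2$ for every $\theta$. This contradicts Fatou's lemma. ∎
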